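# How Heavy Must Bootstrap Weights Be? Sharp Regret for Contextual Residual Bootstrap Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

`LinReBoot` (Wu, Wang, Li and Cheng, 2022) explores by adding a randomly weighted average of an arm's residuals to its predicted reward. Its contextual versions have so far been supported only by experiments. We determine their worst-case regret under i.i.d. contexts as a function of the weight law $W$. Let $M(u)=\mathbb E\min\{W^2,u^2\}$. For two arms, fixed dimension $d\ge4$ and every symmetric law, the $n$-round regret is, up to logarithms, the least $R$ such that $1/R\le M(u)/u\le R/n$ for all $R<u\le n$. The lower bound holds for any fixed number of arms and every ridge parameter. Consequently, every finite-variance law has nearly linear regret at a fixed scale and $\tilde\Theta(n^{2/3})$ regret at its best scale. Stable weights of index $\alpha$ give the exponent $(1+|\alpha-1|)/(2+|\alpha-1|)$, which equals $1/2$ only for Cauchy weights. After a logarithmic warm start, Cauchy weights give a square-root bound for arbitrary reward models and contexts.

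## 1 Introduction

Residual bootstrap exploration separates a bandit algorithm into a reward model and an exploration bonus. The bonus is computed from the residuals of one arm, so it does not depend on how the model is built. Wang et al. (2020) introduced the method for multi-armed bandits. Wu et al. (2022) combined it with ridge regression under the name `LinReBoot`, and stated an $\tilde O(d\sqrt n)$ regret bound for a fixed action set under technical conditions.

The main attraction of the method is that it should transfer to other problems. As evidence, Wu et al. give versions for contextual linear bandits and for bandits with covariates (their Algorithms 2 and 3), and evaluate them by simulation. They use the customary bootstrap weights, with mean zero and finite variance. This leaves a question: **how small can the regret of the contextual residual bootstrap be made, and which weights make it that small?**

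**Contributions.** The answer depends on the weights only through their truncated second moment, by way of a number $\Psi_n(W)\in[\sqrt n,n]$.

- We prove a regret lower bound $\tilde\Omega(\Psi_n(W))$ for every symmetric weight law, every ridge parameter and any fixed number of arms. The hard instances have at most three contexts.
- We prove a matching upper bound for two arms and every symmetric law, with no change to the algorithm. For more arms, we prove it for finite-variance laws and for stable laws of index at least one, after a logarithmic warm start.
- We deduce that the best rate for finite-variance weights is $n^{2/3}$, and that a $\sqrt n$ rate forces $M$ to match a Cauchy law on the relevant range. With Cauchy weights, the method does transfer to arbitrary reward models.

**Related Works.** Known failures of bootstrap exploration arise when the optimal arm has a few unlucky samples (Vaswani et al., 2018; Kveton et al., 2019; Wan et al., 2023). Pseudo-rewards and pseudo-residuals are designed to cure this. Our obstruction is different: every arm is pulled a constant fraction of the time and has well-spread residuals. Wan et al. (2023) comment that the residual bootstrap is tied to a fixed set of arms. To our knowledge, no regret analysis of its contextual versions was available.

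Cesa-Bianchi et al. (2017) show that Boltzmann exploration with monotone rates explores either too much or too little in multi-armed bandits. Kim and Tewari (2019) study the choice of perturbation law in that setting. Our lower bound has a similar two-sided form. The role of finite variance in it comes from the theorem of Hsu and Robbins (1947) and Erdős (1949): for centered i.i.d. variables, $\sum_s\mathbb P(|W_1+\dots+W_s|>s)$ is finite exactly when the variance is finite.

Our result for general models adapts the analysis of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). That rate is theirs; we show that a residual bootstrap attains it. The device of following one independent context through the whole run appears in Neu and Olkhovskaya (2020). Diverse contexts can make exploration unnecessary (Kannan et al., 2018; Bastani et al., 2021), so our lower bounds do not conflict with the Gaussian-context experiments of Wu et al.

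**Notations.** Write $L=\log n$ and $\|x\|_A^2=x^\top Ax$. Let $\mathcal F_t$ be the history through round $t$. Unless stated otherwise, positive constants $c,C$ depend only on the number of arms $K$, and $n$ is sufficiently large in terms of $K$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$.

## 2 Contextual Linear Bandit

**Contexts.** In round $t$ the agent sees $X_t=(x_{t,1},\dots,x_{t,K})$, where $K\ge2$ and $x_{t,k}\in\mathbb R^d$. The $X_t$ are i.i.d. from an unknown law $\mathcal D$. The *bandit with covariates* is the special case in which $x_{t,k}$ has a common vector $\xi_t$ in its $k$-th block and zeros elsewhere.

**Rewards.** Arm $k$ has mean $\mu_{k,t}=x_{t,k}^\top\theta$. The agent pulls $I_t$ and observes $Y_t=\mu_{I_t,t}+\epsilon_t$.

**Regret.** The expected regret is $R_n=\mathbb E\sum_{t\le n}(\max_k\mu_{k,t}-\mu_{I_t,t})$.

**Assumption 1.** We have $\|\theta\|_2\le1$ and $\|x_{t,k}\|_2\le1$. Each $\epsilon_t$ is $N(0,1)$ and independent of $(\mathcal F_{t-1},X_t,I_t)$.

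## 3 Residual Bootstrap Exploration

The algorithm has a ridge parameter $\lambda>0$, a symmetric weight law $W$, and a number $m$ of initial pulls per arm. All three may depend on $n$. The published version has $m=1$. We allow $1\le m\le s_0:=\lceil300L\rceil$.

Before round $t$, let arm $k$ have $s_k=s_{k,t-1}$ pulls, with rewards $r_{k,1},\dots,r_{k,s_k}$. Each round $t>Km$ has four steps.

1. Compute $V_t=\lambda I+\sum_{\tau<t}x_{\tau,I_\tau}x_{\tau,I_\tau}^\top$ and $\hat\theta_t=V_t^{-1}\sum_{\tau<t}x_{\tau,I_\tau}Y_\tau$.
2. Compute the predictions $\hat\mu_{k,t}=x_{t,k}^\top\hat\theta_t$ and the residuals $e_{k,t,i}=r_{k,i}-\hat\mu_{k,t}$.
3. Draw fresh independent copies $W_{k,t,i}$ of $W$, and set $B_{k,t}=s_k^{-1}\sum_{i\le s_k}W_{k,t,i}\,e_{k,t,i}$.
4. Pull an arm maximizing $\hat\mu_{k,t}+B_{k,t}$, breaking ties uniformly.

This is Algorithm 2 of Wu et al. For the bandit with covariates, the regression splits by arm and we obtain their Algorithm 3. Write $\mathcal R_n(W,\lambda,m)$ for the supremum of $R_n$ over all instances satisfying Assumption 1.

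Call $y_{k,t}=\max_j\hat\mu_{j,t}-\hat\mu_{k,t}$ the *deficit* of arm $k$, and call an arm *greedy* if its deficit is zero. Given $\mathcal F_{t-1}$ and $X_t$, the bonuses are independent and symmetric. A greedy arm is a maximizer when its bonus is nonnegative and all other bonuses are nonpositive. Hence

$$\text{each greedy arm is pulled with conditional probability at least } q_K:=2^{-K}/K. \tag{1}$$

## 4 Weight Design

**The band condition.** Put $M(u)=\mathbb E\min\{W^2,u^2\}$. Define $\Psi=\Psi_n(W)$ as the least $R\in[1,n]$ such that

$$\frac1R\ \le\ \frac{M(u)}u\ \le\ \frac Rn\qquad\text{for all }u\in(R,n]. \tag{2}$$

The condition is vacuous for $R=n$ and otherwise forces $R^2\ge n$. Thus $\sqrt n\le\Psi\le n$.

Here is the intuition. By round $T$, the bonus has overridden a deficit of size $\Delta$ roughly $\min\{T,M(T\Delta)/\Delta^2\}$ times. These rounds are spread over the contexts without regard to which contexts need them.

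- For constant $\Delta$, a context of probability about $1/M(u)$ may receive no such round before time $u$. This costs $u/M(u)$ and explains the lower edge of (2).
- For $\Delta=u/n$, the overrides themselves cost $\min\{u,nM(u)/u\}$. This explains the upper edge.

**Levels.** Let $G(v)=\mathbb P(|W|\ge v)$. For a *level* $v>0$ with $G(v)>0$, define

$$\kappa_s(v)=\min\{1,sG(v)\},\qquad \rho_s(v)=\max\Big\{\frac vs,\sqrt{\frac{v^2G(v)}s}\Big\}.$$

Lemma B.1 shows that weights of size at least $v$ produce a bonus of order $\rho_s$ with probability of order $\kappa_s$. Directly from the definitions,

$$s\kappa_s\rho_s^2=v^2G(v),\qquad\text{and}\qquad \rho_s\ge\rho_t,\quad \kappa_s\ge\frac st\,\kappa_t\quad\text{for }s\le t. \tag{3}$$

The first quantity does not depend on $s$. This is what lets the upper bound handle laws with no regularity.

**Scale families.** We say that a symmetric law $W_0$ has *index 2* if its variance is finite and positive, and *index* $\alpha\in(0,2)$ if it is $\alpha$-stable. Gaussian and Rademacher weights have index 2, and Cauchy weights have index 1. In statements about $W=\sigma W_0$, constants and the threshold on $n$ may depend on $W_0$, but not on $\sigma>0$.

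## 5 Formal Results

### 5.1 Regret of Contextual `LinReBoot`

**Theorem 5.1.** Let $W$ be any symmetric law and let $1\le m\le s_0$.

(a) For every $K\ge2$, $d\ge4$ and $\lambda>0$,
$$\mathcal R_n(W,\lambda,m)\ \ge\ c\,L^{-4}\,\Psi_n(W).$$
For $K=2$, this holds already for bandits with two-dimensional covariates.

(b) For $K=2$ and every $d$,
$$\mathcal R_n(W,1,m)\ \le\ C\,d^2L^4\,\Psi_n(W).$$

(c) The bound in (b) holds for every $K$ if $m=s_0$ and $W=\sigma W_0$, where $W_0$ has index $\alpha\in[1,2]$.

*Proof.* See Appendix A.1.

**Corollary 5.2.** If $W_0$ has index $\alpha\in(0,2]$, then
$$\inf_{\sigma>0}\Psi_n(\sigma W_0)\ \asymp\ n^{\frac{1+|\alpha-1|}{2+|\alpha-1|}}.$$
For $\alpha=2$, more precisely, $\Psi_n(\sigma W_0)\asymp\min\{n,\ n/\sigma^2+\sigma\sqrt n\}$.

*Proof.* See Appendix A.2.

| Weights | Scale $\sigma$ | Worst-case regret |
|---|---|---|
| Finite variance | constant | $\tilde\Theta(n)$ |
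| Finite variance | best, $n^{1/6}$ | $\tilde\Theta(n^{2/3})$ |
| Stable, $1<\alpha<2$ | best | $\tilde\Theta(n^{\alpha/(1+\alpha)})$ |
| Cauchy | best, $n^{-1/2}$ | $\tilde\Theta(\sqrt n)$ |
| Stable, $0<\alpha<1$ | best | $\tilde\Theta(n^{(2-\alpha)/(3-\alpha)})$ |

*Table 1: Rates for two arms, fixed $d\ge4$ and the best ridge parameter. With $m=s_0$, the first four rows hold for every fixed $K$.*

By part (a), regret $\tilde O(\sqrt n)$ requires $M(u)=\tilde\Theta(u/\sqrt n)$ for all $u$ between $\tilde O(\sqrt n)$ and $n$. This is the truncated second moment of a Cauchy law with scale $n^{-1/2}$. For Cauchy weights, neither linearity nor i.i.d. contexts are needed.

**Theorem 5.3.** Let the means $\mu_{k,t}\in[-1,1]$ be arbitrary functions of the past and the current context, with noise as in Assumption 1. Replace ridge regression by any predictor $\hat\mu_{k,t}\in[-1,1]$ that guarantees $\mathbb E\sum_{t\le n}(\hat\mu_{I_t,t}-\mu_{I_t,t})^2\le\mathcal E$ under every policy. With $m=s_0$ and Cauchy weights of scale $\sigma$,
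$$R_n\le C\big(KL+nK\sigma\sqrt L+\mathcal E/\sigma\big),$$
where $C$ is absolute. Tuning $\sigma$ gives $R_n=O(L^{1/4}\sqrt{Kn\mathcal E}+KL)$.

*Proof.* See Appendix A.8.

### 5.2 Validate the Lower Bound

The next two lemmas treat the two ways in which (2) can fail. Both hold for all $\lambda>0$ and $m\le s_0$, with $d=4$. For $K=2$ their instances are bandits with covariates.

**Lemma 5.4 (Under-exploration).** For every $u\in[\sqrt n/2,n]$, some instance has
$$R_n\ge \frac{c\,u}{L^2(1+M(u))}.$$

*Proof.* See Appendix A.4.

**Remark 1.** With $u=n$, weights of fixed finite variance have regret $\Omega(n/\log^2n)$. The proof uses the residuals only through an upper bound on their mean square. It therefore also applies with the pseudo-residuals $\pm\sigma_a\sqrt{s+2}$ of Wang et al. (2020), for any fixed $\sigma_a$.

**Lemma 5.5 (Over-exploration).** There is a constant $C_*$ with the following property. If $1\le R<u\le n$, $M(u)>uR/n$ and $M(u)\ge C_*L^2$, then some instance has $R_n\ge cR/L$.

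*Proof.* See Appendix A.5.

### 5.3 Validate the Upper Bound

Let $S_t$ be the event that both of the following hold:

- $|\epsilon_\tau|\le3\sqrt L$ for all $\tau<t$;
- for every arm $k$, every $s\in[s_0,s_{k,t-1}]$ and every $z\in\mathbb R$, at least half of $r_{k,1},\dots,r_{k,s}$ are at distance at least $1/4$ from $z$.

For $\lambda=1$, let $\beta\le CdL$ be the constant in Lemma C.1. Define the width $w_t(x)=\sqrt\beta\,\|x\|_{V_t^{-1}}$ and the event
$$E_t=S_t\cap\{\|\hat\theta_\tau-\theta\|^2_{V_\tau}\le\beta\text{ for all }\tau\le t\}.$$
Both $S_t$ and $E_t$ are $\mathcal F_{t-1}$-measurable and decrease with $t$. On $E_t$, the prediction error at any $x$ is at most $w_t(x)$.

**Lemma 5.6 (Cost of the bonus).** For $\lambda=1$, every $K$ and every symmetric $W$,
$$\mathbb E\sum_{t>Km}\mathbb I\{E_t\}\min\{1,y_{I_t,t}\}\le CdL\,\Psi.$$

*Proof.* See Appendix A.6.

**Lemma 5.7 (Learning the optimal arm).** Let $k_t^*$ be the optimal arm in round $t$, with ties broken by index. Under the conditions of Theorem 5.1(b) or (c),
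$$\mathbb E\sum_{t\le n}\mathbb I\{E_t\}\min\{1,w_t(x_{t,k_t^*})\}\le Cd^2L^4\,\Psi.$$

*Proof.* See Appendix A.7.

Lemma 5.6 uses the upper edge of (2), and Lemma 5.7 uses the lower edge.

## 6 Conclusion

A square-root guarantee for `LinReBoot` cannot be extended to its contextual versions by tuning the ridge parameter or the scale of finite-variance weights. The limit is $n^{2/3}$, and it is attained. Cauchy weights restore the square-root rate, for general reward models as well.

The dependence on $d$ and $K$ in Theorem 5.1 is not optimized, and its constants are exponential in $K$. We leave open asymmetric weights, and the exact rate for $K\ge3$ outside the conditions of part (c).

## A Proofs of Main Results

### A.1 Proof of Theorem 5.1

**Lower bound.** Put $R=\Psi/2\ge\sqrt n/2$. Condition (2) fails at some $u\in(R,n]$. There are three cases.

- If $M(u)<u/R$, then $u/(1+M(u))\ge R/2$, and Lemma 5.4 gives regret at least $cR/L^2$.
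- If $M(u)<C_*L^2$, Lemma 5.4 gives at least $cR/L^4$.
- Otherwise $M(u)>uR/n$ and $M(u)\ge C_*L^2$, and Lemma 5.5 gives at least $cR/L$.

For $d>4$, pad the features with zeros.

**Upper bound.** Every gap is at most 2. On $E_t$, the regret of round $t$ is therefore at most
$$2\min\{1,w_t(x_{t,k_t^*})\}+2\min\{1,y_{I_t,t}\}+w_t(x_{t,I_t}).$$
Lemmas 5.7 and 5.6 bound the first two terms. By Lemma C.1 and Cauchy–Schwarz, the third sums to at most $CdL\sqrt n\le CdL\Psi$. Initialization costs at most $2Km\le CL$. By Lemmas B.2 and C.1, $\mathbb P(E_n)\ge1-2n^{-2}$, so the remaining rounds cost at most $4/n$. ∎

### A.2 Proof of Corollary 5.2

For $\alpha<2$, a stable law has $\mathbb P(|W_0|\ge v)\asymp\min\{1,v^{-\alpha}\}$. Integrating gives $\mathbb E\min\{W_0^2,u^2\}\asymp\min\{u^2,u^{2-\alpha}\}$. The last relation also holds for index 2. Thus, for $W=\sigma W_0$,
$$M(u)/u\asymp\min\{u,f(u)\},\qquad f(u)=\sigma^\alpha u^{1-\alpha}.$$

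Suppose (2) holds with $R<n$. On $(R,n]$ we have $M(u)/u<1$ and $u>\sqrt n$. For large $n$, this forces $M(u)/u\asymp f(u)$ there. Hence
$$\min_{[R,n]}f\gtrsim1/R,\qquad\max_{[R,n]}f\lesssim R/n. \tag{4}$$
Conversely, if (4) holds with constants equal to one for some $R\in[1,n]$, then $\Psi\le CR$.

The ratio of the maximum to the minimum in (4) is $(n/R)^{|\alpha-1|}$, and $\sigma$ rescales $f$ freely. So some scale satisfies (4) exactly when $(n/R)^{|\alpha-1|}\lesssim R^2/n$. This gives the exponent. For $\alpha=2$, (4) reads $R\gtrsim n/\sigma^2$ and $R\gtrsim\sigma\sqrt n$. ∎

### A.3 The Hard Instances

Let $a=(1,0)$, $b=(3/5,4/5)$ and $0\le p\le1/2$. The covariate $\xi_t$ equals $b$ with probability $p$; such a round is *rare*. Otherwise it equals $a$ or $-a$ with equal probability, and the round is *common*. Set
$$x_{t,1}=(\xi_t,0,0),\qquad x_{t,k}=(0,0,\xi_t)\quad(k\ge2),\qquad\theta=(\theta_A,\theta_B).$$
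Group $A$ is arm 1, and group $B$ consists of the other arms. Ridge regression splits into one two-dimensional regression for each group.

For a given group, let $N_t$ count its pulls in common rounds before $t$. Let $Z_t$ be the sum of $(a^\top\xi_\tau)\epsilon_\tau$ over those rounds. Let $\vartheta$ be the first coordinate of the group's parameter. Its ridge estimate from the common rounds alone is
$$\hat\vartheta_t=\frac{N_t}{\lambda+N_t}\Big(\vartheta+\frac{Z_t}{N_t}\Big). \tag{5}$$

Put $c_0=q_K/16$ and $t_0=\lceil C_0L\rceil$, where $C_0$ is a large constant. Let $F_t\in\mathcal F_{t-1}$ be the intersection of $S_t$ with the event that, for all $\tau\in[t_0,t]$:

- every arm has at least $c_0\tau$ pulls in common rounds before $\tau$;
- both groups have $|Z_\tau|\le3\sqrt{\tau L}$.

We claim that $\mathbb P(F_n)\ge1-3n^{-2}$. Predictions change sign between $a$ and $-a$, so every arm is greedy at one of these two covariates. By (1), after initialization each arm receives a common pull with conditional probability at least $q_K/4$ in every round. For large $C_0$, at least $\tau/2$ such rounds precede any $\tau\ge t_0$.

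By Azuma–Hoeffding, the first condition therefore fails for a given arm and time with probability at most $e^{-q_K^2\tau/128}\le n^{-4}$. Also $\mathbb Ee^{\eta Z_\tau}\le e^{\eta^2\tau/2}$ for all real $\eta$, so the second fails for a given group and time with probability at most $2n^{-9/2}$. A union bound and Lemma B.2 prove the claim.

### A.4 Proof of Lemma 5.4

Take $\theta_A=(0,1/2)$, $\theta_B=(1/2,0)$ and
$$p=\frac{c_1}{L^2(1+M(u))},$$
where $c_1$ is a small constant chosen last. In rare rounds, arm 1 has mean $0.4$ and the other arms have mean $0.3$. Put $\ell=4\sqrt L$, $\delta=c_0/40$ and $\phi_t=\min\{1,t/\lambda\}$.

**Step 1: Predictions at the rare covariate.** Suppose a group has $j$ rare pulls, with average reward $\bar r$. Its regularized Gram matrix is $\operatorname{diag}(\lambda+N_t,\lambda)+jbb^\top$. By Sherman–Morrison, its prediction at $b$ is
$$\frac{\nu+hj\bar r}{1+hj},\qquad\nu=\tfrac35\hat\vartheta_t,\qquad h=\frac9{25(\lambda+N_t)}+\frac{16}{25\lambda}\le\frac1\lambda. \tag{6}$$
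For $j=0$ the prediction is $\nu$.

Let $t\ge t_0$ and suppose $F_t$ holds. Then $N_t/(\lambda+N_t)\in[c_0\phi_t/2,\phi_t]$. If $C_0$ is large, also $|Z_t|/N_t\le\delta$. So (5) gives
$$|\nu_A|\le\delta\phi_t,\qquad4\delta\phi_t\le\nu_B\le1.$$
All past rewards have absolute value at most $\ell$. Since (6) is a convex combination, so do the predictions at $b$. Thus all residuals at $b$ have absolute value at most $2\ell$.

Suppose in addition that
$$j_A\le\frac\delta\ell\min\{t,\lambda\},\qquad\text{and either } j_B=0\text{ or }\bar r_B\ge\tfrac14. \tag{7}$$
Then the prediction of group $A$ is at most $\delta\phi_t+j_A\ell/\lambda\le2\delta\phi_t$. The prediction of group $B$ is at least $4\delta\phi_t$. Hence arm 1 has deficit at least $2\delta\phi_t$ at $b$.

**Step 2: A trapping event.** Call a rare round $t\le u$ *exceptional* if either $t<\max\{t_0,\lambda\}$, or $F_t$ holds and some $|B_{k,t}|\ge\delta$.

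On $F_t$ with $t\ge t_0$, all counts lie in $[c_0t,t]$. Lemma B.1(a), with $H=4\ell^2$, bounds the conditional probability of such a bonus by $CLM(u)/t$. The number $J$ of exceptional rounds thus satisfies
$$\mathbb EJ\le p\big(t_0+\lambda+CL^2M(u)\big).$$

Consider three events.

1. Every running average of the rare rewards of group $B$ is at least $1/4$. These rewards are successive terms of an i.i.d. $N(0.3,1)$ sequence. A random walk with positive drift stays nonnegative forever with positive probability. So this event has probability at least an absolute constant $p_0>0$.
2. For every $t$, at most $\delta t/\ell$ of the first $t$ rounds are rare. Running averages form a reverse martingale. By Doob's inequality, this event fails with probability at most $p\ell/\delta$.
3. $J\le\delta\lambda/\ell$. Since $J$ is an integer, failure implies $J\ge\max\{1,\delta\lambda/\ell\}$. By Markov's inequality, failure has probability at most $p(t_0+\ell/\delta+CL^2M(u))\le Cc_1$.

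For small $c_1$, these three events and $F_n$ hold together with probability at least $p_0/2$.

On this intersection, we show by induction that every rare pull of arm 1 up to time $u$ is exceptional. Before $t_0$, this holds by definition. Suppose it holds before some round $t\in[t_0,u]$. Then the three events give (7), so arm 1 has deficit at least $2\delta\phi_t$ at $b$. If arm 1 is nevertheless pulled at $b$, then either $t<\lambda$ or $B_{1,t}-B_{2,t}\ge2\delta$. In both cases round $t$ is exceptional.

**Step 3: Regret.** Let $D_t\in\mathcal F_{t-1}$ be the event that arm 1 has positive deficit at $b$. Step 2 shows that $\mathbb P(D_t)\ge p_0/2$ for $t_0\le t\le u$.

In a rare round on $D_t$, pulling arm 1 requires $B_{1,t}-B_{2,t}>0$. By symmetry, this has conditional probability at most $1/2$. Hence
$$R_n\ge\sum_{t_0\le t\le u}0.1\cdot\frac p2\cdot\frac{p_0}2\ \ge\ c\,pu.\qquad∎$$

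### A.5 Proof of Lemma 5.5

By Lemma B.1(c), there is a level $v\in[1,u]$ with
$$Q:=v^2G(v)\ge\frac{M(u)}{3L}\ge\frac{C_*L}3.$$
Use the instance of A.3 with $p=0$, $\theta_B=0$ and $\theta_A=(\Delta,0)$, where $\Delta=\min\{1,\rho_n(v)/32\}$.

Let $t\ge n/2$, and suppose that $F_t$ holds and $\xi_t=-a$. Pulling arm 1 then costs $\Delta$. By (5), its deficit is at most $\Delta+C\sqrt{L/n}$. Since $\rho_n\ge\sqrt{Q/n}$, the deficit is at most $\rho_n/16$ when $C_*$ is large.

Arm 1 has between $\max\{s_0,c_0n/2\}$ and $n$ pulls. By Lemma B.1(b) and (3), its bonus exceeds $\rho_n/16$ with probability at least $c\kappa_n$. Independently, all other bonuses are nonpositive with probability at least $2^{1-K}$. Summing over $t$ gives $R_n\ge cn\kappa_n\Delta$.

If $\rho_n>1$, then $v\le n$ forces $nG(v)>1$. In that case $\kappa_n=1$ and $R_n\ge cn$. Otherwise $\Delta=\rho_n/32$, and by (3),
$$n\kappa_n\rho_n=\frac Q{\rho_n}=\min\Big\{\frac{nQ}v,\sqrt{nQ}\Big\}\ge\frac R{3L}.$$
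The last step uses $nQ>uR/(3L)$, $v\le u$ and $u>R$. ∎

### A.6 Proof of Lemma 5.6

On $E_t$, predictions have absolute value at most $1+\sqrt\beta$. So all squared residuals are at most $H=CdL$.

Condition on $\mathcal F_{t-1}$ and $X_t$. Let $p_k$ be the probability of pulling $k$, let $g$ be a greedy arm, and put $z_k=\frac12\min\{1,y_{k,t}\}$. Pulling $k$ requires $|B_{k,t}|\ge z_k$ or $|B_{g,t}|\ge z_k$.

Suppose first that $z_k\min\{s_k,s_g\}>\Psi$. For $j\in\{k,g\}$, the number $u=s_jz_k$ lies in $(\Psi,n]$. Lemma B.1(a) and the upper edge of (2) give
$$z_k\,\mathbb P(|B_{j,t}|\ge z_k)\le H\frac{M(u)}u\le\frac{H\Psi}n.$$
Thus $p_kz_k\le2H\Psi/n$.

Otherwise $z_k\le\Psi(1/s_k+1/s_g)$. Summing over $k$, and using $p_g\ge q_K$ from (1), we obtain
$$\sum_kp_kz_k\le\frac{2KH\Psi}n+\Psi\Big(1+\frac1{q_K}\Big)\sum_k\frac{p_k}{s_k}.$$
The last sum is the conditional mean of $1/s_{I_t,t-1}$. On every sample path, $\sum_{t>Km}1/s_{I_t,t-1}\le K(1+L)$. Summing over $t$ completes the proof. ∎

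### A.7 Proof of Lemma 5.7

Fix a context $X=(x_1,\dots,x_K)$ with optimal arm $k^*$. We follow it through the run, whether or not it occurs. Let $p_t(k\mid X)$ be the probability, given $\mathcal F_{t-1}$, that the algorithm would pull $k$ if shown $X$ in round $t$. Put
$$w_t=w_t(x_{k^*}),\qquad\iota_t=\sum_kp_t(k\mid X)\,w_t(x_k)^2,\qquad\Gamma(X)=\sum_{t\le n}\iota_t.$$
The sequence $w_t$ is nonincreasing, and $w_1^2\le\beta$. Since $X_t$ is independent of $\mathcal F_{t-1}$, Lemma C.1 gives
$$\mathbb E\int\Gamma\,d\mathcal D=\mathbb E\sum_{t\le n}w_t(x_{t,I_t})^2\le Cd^2L^2. \tag{8}$$

**Step 1: Admissible levels.** In case (b), and in case (c) with $\alpha<2$, call every level *admissible*. In case (c) with $\alpha=2$, fix $v_0>0$ with $G_0:=\mathbb P(|W_0|\ge v_0)>0$, and call $v$ admissible if $G(v)\ge G_0$.

If $1\le u\le n$ and $M(u)>1$, then some admissible $v\le u$ satisfies
$$M(u)\le1+CL\,v^2G(v). \tag{9}$$
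When every level is admissible, this is Lemma B.1(c). In the remaining case, take $v=\min\{u,\sigma v_0\}$ and use $M(u)\le\min\{u^2,\sigma^2\mathbb EW_0^2\}\le Cv^2G_0$.

**Step 2: Information gained in one round.** Let $t_1=Km+2s_0+1$. We claim that on $E_t$, for $t\ge t_1$ and admissible $v$,
$$w_t\le\rho_t(v)/64\quad\Longrightarrow\quad\iota_t\ge c\,\kappa_t(v)\,w_t^2. \tag{10}$$

Let $g$ be greedy at $X$. If $w_t(x_g)\ge w_t$, then (1) gives $\iota_t\ge q_Kw_t^2$. Otherwise the deficit of $k^*$ is at most $w_t(x_g)+w_t\le\rho_t/32$. It then suffices to show $p_t(k^*\mid X)\ge c\kappa_t$.

*Two arms.* One arm has $s\ge\max\{s_0,t/3\}$ pulls. By Lemma B.1(b), symmetry and (3), its bonus moves the comparison in favour of $k^*$ by more than $\rho_t/16$ with probability at least $\kappa_t/384$. The other bonus is zero or has the favourable sign with probability at least $1/2$.

*Index 2.* Arm $k^*$ has $s\in[s_0,t]$ pulls, and $\kappa_s\ge G_0$. By Lemma B.1(b), its bonus exceeds $\rho_t/16$ with probability at least $G_0/128$. The other bonuses are all nonpositive with probability at least $2^{1-K}$.

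*Stable weights, $1\le\alpha<2$.* Arm $k^*$ has $s\in[s_0,t]$ pulls. By stability, its bonus has the law of $\gamma W$, where
$$\gamma=s^{-1}\Big(\sum_i|e_i|^\alpha\Big)^{1/\alpha}\ge\tfrac18s^{1/\alpha-1}\ge\tfrac18t^{1/\alpha-1}.$$
A bonus built from $t$ residuals equal to $1/4$ has the law of $\frac14t^{1/\alpha-1}W$. Applying Lemma B.1(b) to that bonus shows $\mathbb P(\gamma W>\rho_t/32)\ge\kappa_t/128$. The other bonuses are handled as in the previous case. This proves (10).

**Step 3: A crossing argument.** Fix $T\le n$ and suppose $E_T$ holds. We claim that every admissible $v\le Tw_T$ satisfies
$$\min\{v^2G(v),\,Tw_T^2\}\le A(X):=C\big(\beta t_1+\Gamma(X)\big). \tag{11}$$

Put $\eta=\min\{1/64,\,w_T/\rho_T\}$. Let $\tau\le T$ be the first round in which $w_\tau\ge\eta\rho_\tau$. By (3),
$$\eta^2v^2G(v)\le\tau\kappa_\tau w_\tau^2.$$
If $\tau\le2t_1$, the right side is at most $2t_1\beta$.

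Otherwise, there are at least $\tau/4$ rounds $t\in[\tau/2,\tau)$. Each has $t\ge t_1$ and $w_\tau\le w_t<\rho_t/64$. By (10) and (3), each has $\iota_t\ge c\kappa_\tau w_\tau^2/2$. Hence $\tau\kappa_\tau w_\tau^2\le C\Gamma(X)$.

Finally, (3) gives $\eta^2v^2G(v)=\min\{64^{-2}v^2G(v),\,T\kappa_Tw_T^2\}$, and
$$T\kappa_Tw_T^2=\min\{Tw_T^2,\,(Tw_T)^2G(v)\}\ge\min\{Tw_T^2,\,v^2G(v)\}.$$
This proves (11). We may assume $A(X)\ge1$.

**Step 4: Summation.** Put $u=T\min\{1,w_T\}\le n$. We show that $u\le CL\Psi A(X)$ on $E_T$. This is clear if $u\le\Psi$.

If $u>\Psi$, the lower edge of (2) gives $M(u)\ge u/\Psi>1$. Choose $v\le u$ as in (9), and apply (11).

- If $v^2G(v)\le A(X)$, then $u\le\Psi M(u)\le CL\Psi A(X)$.
- If $Tw_T^2\le A(X)$, then $u\le\sqrt{nA(X)}\le\Psi A(X)$.

We have shown, for every $X$ and $T$, that
$$\mathbb I\{E_T\}\min\{1,w_T(x_{k^*})\}\le\frac{CL\Psi A(X)}T.$$
The left side is $\mathcal F_{T-1}$-measurable. Integrating it over $\mathcal D$ and taking expectations therefore gives the $T$-th term in the lemma. By (8), $\mathbb E\int A\,d\mathcal D\le Cd^2L^2$. Summing over $T$ gives the result. ∎

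### A.8 Proof of Theorem 5.3

We may assume that $Ks_0<n$ and that $n$ exceeds an absolute constant, since otherwise the bound is trivial. By Lemma B.2, initialization and the rounds outside $S_t$ cost $O(KL)$.

Condition on the past and the current context in any other round, and drop the index $t$. Each $B_k$ is Cauchy with scale $\sigma s_k^{-1}\sum_i|e_{k,i}|$. This scale lies in $[\sigma/8,\bar\sigma]$, where $\bar\sigma=5\sigma\sqrt L$. A Cauchy variable of scale $\gamma$ exceeds $y>0$ with probability at most $\gamma/(\pi y)$. For $y\ge\gamma$, this probability is at least $\gamma/(4y)$.

Let $p_k$ be the probability of pulling $k$, let $g$ be greedy, and let $*$ denote an optimal arm. Pulling $k$ requires $B_k\ge y_k/2$ or $B_g\le-y_k/2$. Hence $\sum_kp_ky_k\le2K\bar\sigma$. Also,
$$p_*\ge\mathbb P(B_*>y_*+K\bar\sigma)\;\mathbb P(B_k\le K\bar\sigma\text{ for all }k\ne *)\ge\frac\sigma{64(y_*+K\bar\sigma)}.$$

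Put $\varepsilon_k=\mu_k-\hat\mu_k$. By the AM–GM inequality,
$$\varepsilon_*\le\frac\sigma{64p_*}+\frac{16p_*\varepsilon_*^2}\sigma\le y_*+K\bar\sigma+\frac{16p_*\varepsilon_*^2}\sigma,\qquad-\varepsilon_k\le\sigma+\frac{\varepsilon_k^2}\sigma.$$
The conditional regret of the round is therefore
$$\varepsilon_*-y_*+\sum_kp_k(y_k-\varepsilon_k)\le4K\bar\sigma+\frac{17}\sigma\sum_kp_k\varepsilon_k^2.$$
Sum over the rounds and take expectations. ∎

## B Proofs of Technical Lemmas

**Lemma B.1 (Tails of the bonus).** Let $e_1,\dots,e_s$ be real numbers, and let $B=s^{-1}\sum_iW_ie_i$, where the $W_i$ are independent copies of a symmetric $W$.

(a) If $H\ge1$ and $s^{-1}\sum_ie_i^2\le H$, then $\mathbb P(|B|\ge y)\le HM(sy)/(sy^2)$ for all $y>0$.

(b) If at least half of the $|e_i|$ are at least $1/4$, then $\mathbb P(B>\rho_s(v)/16)\ge\kappa_s(v)/128$ for every level $v$.

(c) For $1\le u\le n$, we have $M(u)\le1+2L\max_{1\le v\le u}v^2G(v)$.

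*Proof.* (a) Put $u=sy$. The truncated weights $W_i\mathbb I\{|W_i|\le u\}$ have mean zero. By a union bound and Chebyshev's inequality,
$$\mathbb P(|B|\ge y)\le s\,\mathbb P(|W|>u)+\frac{sH\,\mathbb E[W^2\mathbb I\{|W|\le u\}]}{u^2}\le\frac{sHM(u)}{u^2}.$$

(b) Let $N$ count the indices with $|e_i|\ge1/4$ and $|W_i|\ge v$. It is binomial with mean $\bar N\ge sG(v)/2$, and $\mathbb EN^2\le\bar N^2+\bar N$. By Lemma C.2,
$$\mathbb P(N>\bar N/2)\ge\frac{\bar N}{4(1+\bar N)}\ge\frac{\kappa_s}{12}.$$
On this event $N\ge\frac14\max\{1,sG(v)\}$, because $N$ is a positive integer.

Given all the $|W_i|$, the variable $sB$ is a Rademacher sum. Its variance $\varsigma^2$ is at least $Nv^2/16$, and its fourth moment is at most $3\varsigma^4$. By Lemma C.2 and symmetry, it exceeds $\varsigma/2$ with probability at least $3/32$. On the event above, $\varsigma/2\ge s\rho_s/16$. Multiplying the two probabilities gives the claim.

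(c) We have $M(u)=\int_0^u2vG(v)\,dv\le1+2\int_1^uv^2G(v)\,\frac{dv}v$. The maximum is attained because $G$ is upper semicontinuous. ∎

**Lemma B.2 (Spread of the rewards).** Suppose all means lie in $[-1,1]$, $K\le n$, and $n$ exceeds an absolute constant. Then $\mathbb P(S_n)\ge1-n^{-2}$ under any policy, even if the means are chosen adaptively.

*Proof.* The bound on the noise fails with probability at most $2n^{-7/2}$. When it holds, only $O(\sqrt L)$ of the intervals $[j/2,j/2+1]$, $j\in\mathbb Z$, can contain a reward. Every interval $(z-1/4,z+1/4)$ is contained in an interval of this form.

Given the past, the context and the chosen arm, a reward falls in a fixed unit interval with probability at most $1/\sqrt{2\pi}<0.4$. By Azuma–Hoeffding, the probability that a given arm has $s$ rewards and more than half of its first $s$ rewards fall in that interval is at most $e^{-s/50}$. For $s\ge s_0$ this is at most $n^{-6}$. Take a union bound over the intervals, the arms and $s\le n$. ∎

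## C Supporting Lemmas

**Lemma C.1 (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11).** Let Assumption 1 hold and let $\lambda=1$. Put $\sqrt\beta=1+\sqrt{d\log(1+n)+4L}$. With probability at least $1-n^{-2}$, we have $\|\hat\theta_t-\theta\|_{V_t}^2\le\beta$ for all $t\le n$. On every sample path,
$$\sum_{t\le n}\|x_{t,I_t}\|^2_{V_t^{-1}}\le2d\log(1+n).$$

**Lemma C.2 (Paley–Zygmund).** If $Z\ge0$, $0<\mathbb EZ^2<\infty$ and $0<\eta<1$, then
$$\mathbb P(Z>\eta\,\mathbb EZ)\ge(1-\eta)^2\frac{(\mathbb EZ)^2}{\mathbb EZ^2}.$$
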